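# Markov Decision Processes with Semialgebraic Steady-State Criteria: Bellman Equations and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

A risk-averse controller of a Markov decision process (MDP) often maximizes a nonlinear function $F$ of several long-run averages, such as the mean reward minus a multiple of the variance. This paper determines which such criteria can be handled by Bellman equations. The function $F$ is fixed and semialgebraic over the rationals. It is continuous on a compact convex domain of any fixed dimension and locally Lipschitz in the interior. The MDP is finite with regular Markov chains, and policies are stationary and may randomize. The deciding condition is that the Hessian of $F$ be negative semidefinite along the level sets at almost every point. If it holds, a bounded number of classical Bellman equations certify the optimal score of every MDP, and the problem is solvable in polynomial time. If it fails, no bounded number suffices, and the decision problem is NP-complete. The main tool is a Radon theorem for non-convex sets, proved by tropicalization.

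**Keywords:** variance-penalized MDPs; Bellman equation; nonlinear criteria; complexity dichotomy; Helly number.

## 1. Introduction

The classical average-reward MDP owes much of its usefulness to the Bellman equation. A solution of this one equation proves that a policy is optimal, and it can be found in polynomial time. Many decision-makers, however, care about more than one average. Variance penalties, standard-deviation penalties, skewness preferences and trade-offs between revenue streams all lead to a score $F(m)$, where $m$ is a vector of long-run averages and $F$ is nonlinear.

The variance penalty has been studied most. Filar et al. (1989) expressed it as a quadratic program. Gosavi (2014) proposed a Bellman equation for it, assuming the existence of a suitable solution, and asked whether this assumption can be removed. Xia (2020) obtained local optima by policy iteration. Xia and Ma (2023) reach a global optimum by solving a sequence of classical MDPs, with a worst-case bound proportional to the number of policies. Brázdil et al. (2017) place related mean-variance problems in NP. Criteria based on the *cumulative* reward form a separate subject (Mannor and Tsitsiklis, 2011; Marthe et al., 2023).

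For general $F$, the concave case is a convex program (see, e.g., Zahavy et al., 2021). Over arbitrary polytopes, particular non-concave functions of two linear forms are NP-hard to maximize (Pardalos and Vavasis, 1991; Matsui, 1996), and approximation schemes exist for broad classes of low-rank functions (Mittal and Schulz, 2013). Bodirsky et al. (2012) give a convexity criterion for hardness when a semialgebraic constraint may be imposed arbitrarily often. None of these results classifies the problems in which the nonlinearity occurs once, as the objective.

The aim of this paper is to ask the question of Gosavi (2014) for all criteria at once. Let $F$ be a fixed semialgebraic criterion with the continuity properties of Assumption 2.1. For finite regular MDPs and stationary randomized policies, exactly one of the following is shown to hold.

1. The Hessian of $F$ is negative semidefinite along the level sets almost everywhere. Then a number of classical Bellman equations that depends only on $F$ certifies the optimal score. That score can be compared exactly with any rational threshold in polynomial time. An $\epsilon$-optimal policy can be found in time polynomial in the input size and $\log(1/\epsilon)$.
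2. The condition fails on an open set. Then no bounded number of classical Bellman equations suffices, and the threshold problem is NP-complete.

The variance penalty falls under the second alternative. The main contribution is the first. The condition is the familiar second-order test for quasi-concavity (Arrow and Enthoven, 1961), but nothing is required at the creases of $F$, so local optima need not be global. Nor can the problem always be split into finitely many convex ones: Section 5 gives a tractable criterion with a superlevel set that is not a finite union of convex sets. Such sets are shown nevertheless to satisfy Radon's theorem, with a larger constant. To the best of the author's knowledge, both this theorem and the resulting classification are new.

Section 2 treats the Bellman equations, Section 3 the algorithm, and Section 4 hardness. Examples appear in Section 5 and conclusions in Section 6. The longer proofs are in the appendices.

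## 2. MDPs with Nonlinear Criteria

### 2.1 *Notation and Background*

An MDP has a finite state set $\mathcal S$, finite action sets $\mathcal A(i)$, and transition probabilities $p(i,a,j)$. Every deterministic stationary policy is assumed to induce a regular Markov chain. A transition earns a vector $r(i,a,j)$ from a fixed set $\mathcal R\subset[-1,1]^d$, and $\bar r(i,a)=\sum_j p(i,a,j)r(i,a,j)$.

For $d$ separate reward streams, one may take $\mathcal R=[-1,1]^d$. For the first $d$ moments of a single stream, one takes $\mathcal R=\{(r,r^2,\dots,r^d):0\le r\le1\}$.

Let $m_\mu$ be the long-run average reward vector of a stationary, possibly randomized, policy $\mu$. The set $\mathcal X$ of all such vectors is a polytope, whose vertices come from deterministic policies. It consists of the points $\sum_{i,a}\bar r(i,a)y(i,a)$ with

$$y\ge0,\qquad \sum_{i,a}y(i,a)=1,\qquad \sum_a y(j,a)=\sum_{i,a}p(i,a,j)y(i,a)\quad\forall j. \tag{1}$$

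The corresponding policy chooses $a$ in state $i$ with probability proportional to $y(i,a)$ (Puterman, 1994, Chap. 8). The problem is to find

$$\phi_*=\max_\mu F(m_\mu)=\max_{x\in\mathcal X}F(x).$$

The following is assumed throughout.

**Assumption 2.1** The set $\mathcal R$ is compact, its rational points are dense in it, and $D=\operatorname{conv}\mathcal R$ has non-empty interior. The function $F:D\to\mathbb R$ is continuous, and is locally Lipschitz in the interior of $D$. Its graph is semialgebraic over $\mathbb Q$, i.e., a finite Boolean combination of polynomial inequalities with rational coefficients.

The pair $(\mathcal R,F)$ is fixed, and all constants and polynomial bounds may depend on it. Write $T_t=\{x\in D:F(x)\ge t\}$.

Standard properties of semialgebraic sets will be used freely: quantifier elimination, transfer between real closed fields, semialgebraic choice, and uniform finiteness (Bochnak et al., 1998). In particular, $F$ is analytic on a dense open subset of $D$ of full measure.

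**Definition 2.2:** $F$ satisfies the *curvature condition* if, for almost every $x\in D$,

$$\xi^T\nabla^2F(x)\,\xi\le0\quad\text{whenever}\quad\nabla F(x)\cdot\xi=0. \tag{2}$$

**Lemma 2.3:** *If the curvature condition fails, there are a point $x_0$ and vectors $\xi,\zeta$, all with algebraic coordinates, such that $F$ is analytic near $x_0$ and*

$$\nabla F(x_0)\cdot\xi=0,\qquad \xi^T\nabla^2F(x_0)\xi=2,\qquad\nabla F(x_0)\cdot\zeta=-1.$$

*Moreover, $x_0$ is interior to a simplex with rational vertices $r_0,\dots,r_d\in\mathcal R$.*

**Proof:** The set on which (2) fails is semialgebraic and has positive measure, so it contains a ball. The gradient cannot vanish throughout that ball, since the Hessian would then vanish too. By Carathéodory's theorem, the interiors of simplices with rational vertices in $\mathcal R$ cover almost all of $D$. A suitable rational $x_0$ therefore exists, and $\xi,\zeta$ are obtained by scaling. □

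### 2.2 *Bellman Equations*

Each weight vector $c\in\mathbb R^d$ defines a classical MDP, with the Bellman optimality equation

$$g+J(i)=\max_{a\in\mathcal A(i)}\Big[c\cdot\bar r(i,a)+\sum_jp(i,a,j)J(j)\Big]\qquad\forall i\in\mathcal S. \tag{3}$$

This equation has a solution, and in every solution $g$ equals $g(c)=\max_{x\in\mathcal X}c\cdot x$. For instance, once its mean parameter $\rho$ is fixed, the equation of Gosavi (2014) with penalty factor $\theta$ is (3) with $c=(1+2\theta\rho,-\theta)$, up to a constant.

Solving (3) for weights $c_1,\dots,c_h$ gives the bound

$$\phi_*\le\max\{F(x):x\in D,\ c_l\cdot x\le g(c_l)\text{ for }l=1,\dots,h\}. \tag{4}$$

The right side is a problem in $d$ variables and $h$ linear constraints, whatever the size of the MDP. A policy whose score reaches it is thereby proved optimal.

**Definition 2.4:** $F$ admits a *Bellman system of size $h$* if every MDP has weights $c_1,\dots,c_h$ for which (4) is an equality.

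**Theorem 2.5:** *Under Assumption 2.1, $F$ admits a Bellman system of some finite size if and only if it satisfies the curvature condition.*

The proof rests on the following geometric result, which is established in Appendices A and B.

**Theorem 2.6:** *Under Assumption 2.1 and the curvature condition, there is an integer $h$ with the following property. For every $t$ and all $x_0,\dots,x_h\in T_t$, there are disjoint index sets $I,I'$ such that*

$$\operatorname{conv}\{x_i:i\in I\}\cap\operatorname{conv}\{x_i:i\in I'\}\cap T_t\ne\emptyset. \tag{5}$$

The usual passage from Radon's theorem to Helly's theorem now applies.

**Lemma 2.7:** *In the setting of Theorem 2.6, if finitely many half-spaces have no common point in $T_t$, then some $h$ or fewer of them have none.*

**Proof:** Take a minimal subfamily with no common point in $T_t$, and suppose that it has distinct members $H_0,\dots,H_h$. Choose $x_i\in T_t$ lying in all members except $H_i$. Every member contains all the $x_i$ with $i\in I$, or all those with $i\in I'$. A point of (5) thus belongs to every member, a contradiction. □

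**Proof:** (Theorem 2.5) Suppose that the curvature condition holds. Describe $\mathcal X$ by finitely many inequalities $c\cdot x\le g(c)$. For each $t>\phi_*$, Lemma 2.7 selects at most $h$ of them that exclude $T_t$. One selection occurs along a sequence $t\downarrow\phi_*$, and it gives equality in (4).

Suppose that the condition fails, and consider the plane $x_0+u\xi+v\zeta$ of Lemma 2.3. Near $x_0$, the function $F$ is strictly decreasing in $v$, and its level set through $x_0$ is the graph of a strictly convex function of $u$. Choose $N$ points on a short arc of this graph. The maximum of $F$ over their convex hull is $F(x_0)$.

This hull is the polytope $\mathcal X$ of the following MDP. The states are $0,\dots,d$, and entering state $j$ earns $r_j$. Each chosen point gives an action, available in all states, whose transition probabilities are the barycentric coordinates of the point.

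Assume equality in (4). If $x$ is a chosen point, then $F(x-\epsilon\zeta)>\phi_*$ for small $\epsilon>0$. Hence some $l$ has $c_l\cdot x=g(c_l)$ and $c_l\cdot\zeta\neq0$. Such a hyperplane meets the plane in a line, which contains at most two chosen points. Thus $h\ge N/2$, and $N$ was arbitrary. □

## 3. Dynamic Programming

Assume the curvature condition, and let $h$ be as in Theorem 2.6. The polytope $\mathcal X$ can have exponentially many facets, so the right weights cannot be found by enumeration. The algorithm below instead halves, in each iteration, the volume of the remaining candidate systems. It is related to the halving algorithm (Littlestone, 1988) and to the reweighting method of Clarkson (1995). See Basu and Oertel (2017) for another use of Helly numbers in optimization.

Let

$$\mathcal H=\{(c,g):\|c\|_1\le2,\ g(c)\le g\le4\}.$$

One has $g\ge g(c)$ exactly when some $J$ satisfies (3) with $\ge$ in place of equality. Linear functions can therefore be optimized over $\mathcal H$ by linear programming. Given a tolerance $\delta\in(0,1)$, a point $\hat x$ is said to *violate* $(c,g)$ if $c\cdot\hat x>g+2\delta$.

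**Steps in the algorithm:** The inputs are an MDP with rational data and rational numbers $t$ and $\delta$. Set $k=0$ and $k_{\max}=\lfloor h(d+1)\log_2(6/\delta)\rfloor+1$.

**Step 1.** Divide $\mathcal H$ into cells according to which of the stored points $\hat x^1,\dots,\hat x^k$ violate $(c,g)$. Discard the cells of volume zero.

**Step 2.** In the closure of each cell, compute finitely many points whose convex hull has at least a fraction $1-1/(2h)$ of the volume of the cell.

**Step 3.** Search for $x\in T_t$ that satisfies $c\cdot x\le g$ for all pairs $(c,g)$ computed in Step 2. If there is none, answer *no* and stop.

**Step 4.** Store a point $\hat x^{k+1}\in\delta\mathbb Z^d$ with $\|\hat x^{k+1}-x\|_\infty\le\delta$, and increase $k$ by 1. If $k=k_{\max}$, answer *yes* and stop. Otherwise go to Step 1.

**Lemma 3.1:** *The algorithm runs in time polynomial in the bit size of its input. It answers yes if $\mathcal X$ meets $T_t$, and no if their distance in the maximum norm exceeds $7\delta$. The same is true when $\mathcal X$ is replaced by any non-empty polytope in $D$ that is given as a rational linear image of the feasible set of a rational linear program.*

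**Proof:** A point of $\mathcal X\cap T_t$ passes Step 3 in every iteration, which proves the first claim about the answer.

Suppose that the distance exceeds $7\delta$. Apply Lemma 2.7 to the facets of $\mathcal X+[-7\delta,7\delta]^d$. This gives $c_1,\dots,c_h$ with $\|c_l\|_1=1$ such that every $x\in T_t$ satisfies $c_l\cdot x>g(c_l)+7\delta$ for some $l$. Define

$$\mathcal H_l=\{(c,g):\|c-c_l\|_1\le\delta,\ \ g(c_l)+\delta\le g\le g(c_l)+2\delta\}.$$

This set lies in $\mathcal H$ and has at least a fraction $(\delta/6)^{d+1}$ of its volume. For $x$ and $l$ as above, any $\hat x$ within distance $\delta$ of $x$ violates every $(c,g)\in\mathcal H_l$, because

$$c\cdot\hat x\ge c_l\cdot x-3\delta>g(c_l)+4\delta\ge g+2\delta.$$

Let $\mathcal V_k\subset\mathcal H^h$ consist of the tuples in which each of $\hat x^1,\dots,\hat x^k$ violates at least one member. Then $\mathcal V_k$ contains $\mathcal H_1\times\dots\times\mathcal H_h$.

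Up to a null set, $\mathcal V_k$ is a union of products of cells. The point $\hat x^{k+1}$ violates nothing in the convex hulls of Step 2, so it violates at most a fraction $1/(2h)$ of each cell. A union bound gives $\operatorname{vol}\mathcal V_{k+1}\le\frac12\operatorname{vol}\mathcal V_k$. Hence $2^{-k}\ge(\delta/6)^{h(d+1)}$, and $k_{\max}$ is never reached.

As for the running time, there are $O(k_{\max}^{d+1})$ cells, which can be listed by linear programming. Each can be mapped affinely, in polynomial time, so that it lies between two concentric balls whose radii depend only on $d$ (Grötschel et al., 1988, Sec. 4.6). Step 2 is then performed by testing the points of a fixed fine grid for membership.

Step 3 is a semialgebraic feasibility problem of bounded degree in $d$ variables. It can be decided, and an algebraic solution produced, in polynomial time (Basu et al., 2006). Only grid points are carried between iterations, so bit sizes do not accumulate.

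For a more general polytope, linear programming duality supplies the required description of $\mathcal H$. □

**Theorem 3.2:** *Let Assumption 2.1 and the curvature condition hold. For an MDP with rational data and a rational $t$, whether $\phi_*\ge t$ can be decided in polynomial time. A stationary randomized policy with score at least $\phi_*-\epsilon$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

**Proof:** The case $T_t=\emptyset$ is trivial. Otherwise, a point of $\mathcal X$ nearest to $T_t$ lies in the convex hull of $d+1$ vertices of $\mathcal X$, and these have polynomial bit size. The distance is therefore defined by a fixed first-order formula whose parameters are these vertices and $t$.

By quantifier elimination, the distance is a root of a non-zero polynomial of bounded degree whose coefficients have polynomial bit size. It is thus either zero or at least $2^{-q(L)}$, where $L$ is the input size and $q$ is a fixed polynomial. Lemma 3.1 with $\delta=2^{-q(L)}/8$ decides the problem exactly. The same reasoning applies to the intersection of $\mathcal X$ with a rational cube.

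Bisection now gives $t\in[\phi_*-\epsilon/2,\phi_*]$. Repeatedly divide $[-1,1]^d$ into $2^d$ cubes, keeping one that meets $\mathcal X\cap T_t$. A continuous semialgebraic function on a compact set is Hölder continuous, by the Łojasiewicz inequality. So after $O(1+\log(1/\epsilon))$ divisions, $F$ varies by at most $\epsilon/2$ on the part of $D$ in the cube. Any solution of (1) whose mean lies in that cube gives the required policy. □

## 4. Computational Hardness

When the curvature condition fails, $F$ resembles a variance-penalized score in a small planar region. This is enough for hardness.

**Theorem 4.1:** *Let Assumption 2.1 hold and the curvature condition fail. Deciding whether $\phi_*\ge t$, for rational data, is then NP-complete. This remains true when each state has at most two actions, all transition probabilities are positive, and all rewards come from a fixed set of $d+1$ vectors.*

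The proof is in Appendix C. As in Pardalos and Vavasis (1991) and Matsui (1996), many binary choices are encoded in one real number. The additional task here is to realize the construction with transition probabilities alone.

## 5. Examples

### 5.1 *Penalties on the Variance*

Let a scalar reward lie in $[0,1]$, with long-run mean $\rho=m_1$ and variance $\sigma^2=m_2-m_1^2$. Consider $F=\rho-f(\sigma^2)$, where $f$ is continuous on $[0,1/4]$, semialgebraic over $\mathbb Q$, and smooth with $f'>0$ on $(0,1/4)$.

The level sets have tangent $\xi=(1,\,2m_1+1/f')$, and $\xi^T\nabla^2F\xi=2f'-f''/(f')^2$. The curvature condition is therefore

$$f''\ge2(f')^3.$$

Table 1 lists some consequences.

Table 1. Classification of three criteria, for rewards in $[0,1]$ and a fixed rational $\theta>0$.

| Criterion | Finite Bellman system | Threshold problem |
|---|---|---|
| $\rho-\theta\sigma^2$ | no | NP-complete |
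| $\rho-\theta\sigma$ | no | NP-complete |
| $\rho-\theta\sigma^4$ with $\theta^2\le8$ | yes | polynomial |
| $\rho-\theta\sigma^4$ with $\theta^2>8$ | no | NP-complete |

The failure of a single equation for the variance penalty can be seen directly. Take one state, two actions with rewards 0 and 1, and $\theta=2$. The Q-factor equation of Gosavi (2014) is solved by $\rho_*=\phi_*=0$ and $Q=(0,-1)$, and the greedy action does have mean 0. Yet the other action has score 1. Proposition 2.10 of that paper, which asserts the optimality of such solutions, therefore needs a further hypothesis.

### 5.2 *A Tractable Criterion with No Finite Convex Decomposition*

On $[-1,1]^3$, let $F(x,y,z)=z-f(x,y)$, where

$$f=x^4-4x^2q+8q^2,\qquad q=\max(x^2-y,0).$$

Above the parabola $y=x^2$, one has $f=x^4$. Below it, the second derivative of $f$ in the direction $(a,b)$ is

$$4(xa-2c)^2+24qa^2\ge0,\qquad\text{where } c=2xa-b.$$

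The curvature condition thus holds, and Theorems 2.5 and 3.2 apply.

Now put $P_s=(s,(1-\eta)s^2)$, and traverse the segment from $P_1$ to $P_s$ in unit time. As $\eta\downarrow0$, the following limits hold uniformly for $0\le s\le1/4$:

- the initial slope of $f$ tends to $-4s(1-s)\ge-3/4$;
- the slope of the chord tends to $s^4-1\le-255/256$.

For a small fixed $\eta$, the graph of $f$ therefore rises above the chord. Since $f(\lambda x,\lambda^2y)=\lambda^4f(x,y)$, the same happens between any two of the points $P_{4^{-n}}$. No two of the corresponding points of the graph lie in a common convex subset of $T_0$. Hence $T_0$ is not a finite union of convex sets, and $F$ is not the maximum of finitely many quasi-concave functions.

## 6. Conclusions

For the criteria of Assumption 2.1, one local inequality decides whether finitely many Bellman equations certify optimality. Unless P = NP, the same inequality decides whether the problem is solvable in polynomial time. The variance penalty violates it for every positive penalty factor.

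Several questions remain open.

1. The proof of Theorem 2.6 gives no explicit bound on $h$, and the algorithm is not proposed as a practical one. A bound in terms of the dimension and degree of $F$ would be useful.
2. Criteria involving logarithms or exponentials are not covered, nor are those that fail to be locally Lipschitz in the interior.
3. It would be valuable to learn the weights $c_1,\dots,c_h$ from simulation, together with $h$ tables of Q-factors.

## Appendix A Piecewise Concavity

The curvature condition concerns only smooth points of $F$. The next lemma turns it into a statement that also covers the creases.

**Lemma A.1:** *Assume the curvature condition. Let $K$ be a compact convex semialgebraic subset of the interior of $D$. Let $u=z_1/z_0$ and $v=z_2/z_0$, where $z_0,z_1,z_2$ are affine functions and $z_0>0$ on $K$. Define*

$$V(s,t)=\max\{v(x):x\in K,\ F(x)\ge t,\ u(x)=s\}$$

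*wherever the feasible set is non-empty. For every $t$, the domain of $V(\cdot,t)$ is a finite union of points and open intervals, and $V(\cdot,t)$ is concave on each of these intervals.*

**Proof:** The main step is to exclude an open rectangle on which $V$ is smooth and $V_{ss}>0$. Suppose that one exists. After shrinking it, there is a smooth semialgebraic maximizer $x(s,t)$, and either $V_t=0$ throughout or $V_t<0$ throughout.

*Case $V_t=0$.* For $t'>t$, the point $x(s,t')$ is also a maximizer at level $t$, and the constraint $F\ge t$ is slack there. It is thus a local maximizer of $v$ on the convex set $K\cap\{u=s\}$. Since $v$ is linear-fractional, it is a global maximizer. So $V(\cdot,t)$ is the upper boundary of the convex set $(u,v)(K)$, contradicting $V_{ss}>0$.

*Case $V_t<0$.* Here $F(x(s,t))=t$. Let $W(s,\cdot)$ be the inverse of $V(s,\cdot)$, and put $\psi=W(u,v)$. Points $x\in K$ near $x(s,t)$ satisfy $v(x)\le V(u(x),F(x))$. Equivalently, $F(x)\le\psi(x)$, with equality at $x(s,t)$.

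Let $\Omega$ be a dense open semialgebraic subset of the interior of $D$ on which $F$ is smooth and (2) holds. Put

$$\mathcal G=\{(x,\nabla F(x),F(x)):x\in\Omega\}.$$

By Hardt's triviality theorem, the fiber of $\overline{\mathcal G}$ over $t$ is the closure of the fiber of $\mathcal G$, for all but finitely many $t$. Fix such a $t$, and write $\gamma(s)=x(s,t)$.

For a given $s_0$, the function

$$\ell=z_0\,[\,v-V(s_0,t)-V_s(s_0,t)(u-s_0)\,]$$

is affine. Differentiating $\ell(\gamma(s))$ twice at $s_0$ gives $\nabla\ell\cdot\gamma''=z_0V_{ss}$. At $\gamma(s_0)$ one also has $\nabla\psi=\nabla\ell/(z_0V_t)$. Therefore, along $\gamma$,

$$\nabla\psi\cdot\gamma''=V_{ss}/V_t<0. \tag{A1}$$

The function $\psi-F$ has a local minimum over $K$ at $\gamma(s)$. By the necessary condition of Clarke (1983, Sec. 2.4), the generalized gradient of $F$ there contains $\nabla\psi+n$, for some $n$ in the outward normal cone of $K$. Since $\gamma$ stays in $K$, one has $n\cdot\gamma''(s)\le0$.

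The generalized gradient is the convex hull of the limits of gradients at points of $\Omega$ (Clarke, 1983, Theorem 2.5.1). By (A1), one such limit $p(s)$ satisfies

$$p(s)\cdot\gamma''(s)<0. \tag{A2}$$

Choose $p(s)$ semialgebraically. By the choice of $t$, there are points $\gamma_\eta(s)\in\Omega$, semialgebraic in $(s,\eta)$ for $0<\eta<1$, such that

$$F(\gamma_\eta(s))=t,\qquad\|\gamma_\eta(s)-\gamma(s)\|+\|\nabla F(\gamma_\eta(s))-p(s)\|<\eta.$$

Puiseux's theorem with parameters (Pawłucki, 1984) states that a bounded semialgebraic function of $(s,\eta)$ is analytic in $(s,\eta^{1/k})$ near $(s_0,0)$, for some $k$ and all but finitely many $s_0$. At such a point, $\gamma_\eta''(s_0)\to\gamma''(s_0)$.

Differentiating $F(\gamma_\eta(s))=t$ once gives $\nabla F\cdot\gamma_\eta'=0$. Differentiating again and using (2) gives

$$\nabla F\cdot\gamma_\eta''=-\gamma_\eta'^{\,T}\,\nabla^2F\,\gamma_\eta'\ge0.$$

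Letting $\eta\downarrow0$ contradicts (A2). The rectangle is thus excluded.

It follows that $V$ is smooth with $V_{ss}\le0$, except on a subset of its domain of dimension at most one. This proves the lemma for all but finitely many $t$, with a uniformly bounded number of breakpoints.

For an exceptional $t$, compactness gives $V(s,t')\to V(s,t)$ as $t'\uparrow t$, for each $s$ in the domain of $V(\cdot,t)$. Take a sequence along which the breakpoints converge. Concavity passes to the limit on the intervals between the limiting breakpoints. □

In particular, $V(\cdot,t)$ is concave on every open interval on which it is $C^2$. When $K$ ranges over a fixed semialgebraic family, this is a first-order statement. Lemma A.1 therefore holds over every real closed extension of $\mathbb R$.

## Appendix B Proof of Theorem 2.6

The proof has three stages. Lemma B.1 places any long sequence of points in coordinates whose ratios grow rapidly. Each coordinate is then replaced by its order of magnitude, which turns the superlevel set into a polyhedral set $\mathcal T$. Finally, Lemmas B.2 and B.3 show that $\mathcal T$ is a finite union of sets closed under coordinatewise maxima. One such maximum supplies the point required in (5).

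The first lemma is a Ramsey argument of the kind used by Bukh and Matoušek (2014) and Pór (2018). A proof is included for completeness.

**Lemma B.1:** *For every $n$, every sufficiently large finite set in $\mathbb R^d$ contains points $x_1,\dots,x_n$ in a flat $\Pi$, of some dimension $e\ge1$, with the following property. There are affine functions $z_0,\dots,z_e$ on $\Pi$, positive at these points, such that*

$$\frac{z_j(x_{i+1})}{z_{j-1}(x_{i+1})}\ \ge\ n\,\frac{z_j(x_i)}{z_{j-1}(x_i)}\qquad(1\le j\le e,\ 1\le i<n). \tag{B1}$$

**Proof:** Order the points. By Ramsey's theorem, one may pass to a long subsequence lying in an $e$-dimensional flat, in which any $e+1$ points are affinely independent. A second application makes all determinants $[\,\cdots]$ of $e+1$ points have the same sign, when taken in increasing order and in homogeneous coordinates. Take this sign to be positive.

Fix $j$, and consider points in the order $A<a<x<y<b<B$, where $A$ and $B$ are lists of $j-1$ and $e-j$ points. Define the cross-ratio

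$$\chi(a,x,y,b)=\frac{[A,a,y,B]\,[A,x,b,B]}{[A,a,x,B]\,[A,y,b,B]}.$$

Take five points between $A$ and $B$. Modulo the span of $A$ and $B$, and after positive scaling, they have the form $(1,s_i)$ with $s_1<\dots<s_5$. The cross-ratio of the first four exceeds $(s_4-s_2)/(s_4-s_3)$. That of the last four exceeds $(s_4-s_2)/(s_3-s_2)$. One of these two bounds is at least 2.

A long subsequence therefore cannot have $\chi<2$ throughout. Ramsey's theorem, applied for each $j$, gives a long subsequence on which $\chi\ge2$ always.

Let $a_1,\dots,a_e$ be its first $e$ points and $b_1,\dots,b_e$ its last $e$ points. Put

$$z_j(x)=[a_1,\dots,a_j,x,b_{j+1},\dots,b_e].$$

These functions are positive at the remaining points. From one remaining point to the next, $z_j/z_{j-1}$ is multiplied by a cross-ratio, hence by at least 2. Thinning the sequence gives (B1). □

### Passage to orders of magnitude

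Fix an interior point $x^\circ$ of $D$, and put $D_\eta=(1-\eta)D+\eta x^\circ$ for $0<\eta<1$. It suffices to prove Theorem 2.6 for the sets $T_t\cap D_\eta$, with $h$ independent of $t$ and $\eta$. Indeed, given points of $T_t$, one may shrink them toward $x^\circ$, apply that result at a slightly lower level, and take a convergent subsequence as $\eta\downarrow0$.

Suppose that no such $h$ exists. There are then arbitrarily large counterexamples. Their points are distinct, and their subsets are again counterexamples. Apply Lemma B.1 with $n\to\infty$, and pass to a non-principal ultrapower $\mathbb K$ of $\mathbb R$ indexed by $n$. Over the real closed field $\mathbb K$, this gives:

- a set $T=T_t\cap D_\eta$, a flat $\Pi$ of dimension $e$, and affine functions $z=(z_0,\dots,z_e)$ on $\Pi$;
- an infinite sequence $x_1,x_2,\ldots\in T\cap\Pi$ with $z(x_i)>0$, along which each ratio $z_j/z_{j-1}$ grows by an infinite factor at every step;
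- the property that no two disjoint finite subsets of this sequence have convex hulls that meet in $T$.

Let $\Gamma$ be the quotient of the multiplicative group $\mathbb K_{>0}$ by the elements that are neither infinite nor infinitesimal. Write $\Gamma$ additively, and let $\lg:\mathbb K_{>0}\to\Gamma$ be the order-preserving quotient map. The group $\Gamma$ is ordered and divisible. Its non-degenerate intervals are uncountable, since the real powers of an infinite element have distinct images. Define

$$\mathcal T=\{\lg(\lambda z(x)):x\in T\cap\Pi,\ z(x)>0,\ \lambda>0\}\subset\Gamma^{e+1}.$$

This set is invariant under *shifts*, i.e., the addition of one constant to all coordinates. Put $w^i=\lg z(x_i)\in\mathcal T$. For each $j$, the slope $w^i_j-w^i_{j-1}$ is strictly increasing in $i$.

Take any $3e+2$ terms of the sequence, renumbered in order from 1. Define $\bar w$ by

$$\bar w_0=0,\qquad\bar w_j-\bar w_{j-1}=w^{3j}_j-w^{3j}_{j-1}\quad(1\le j\le e). \tag{B2}$$

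Let $Z\in\mathbb K_{>0}^{e+1}$ be any vector with $\lg Z=\bar w$. If $i\in\{3m+1,3m+2\}$, the slopes of $w^i-\bar w$ are positive for $j\le m$ and negative for $j>m$. So entry $m$ of the vector $(z_j(x_i)/Z_j)_j$ is infinitely larger than all its other entries.

After positive scaling, the vectors with $i=1,4,\dots,3e+1$ thus form a matrix infinitesimally close to the identity. It follows that the corresponding $z(x_i)$ are linearly independent and that $Z$ is a positive combination of them. The same holds for $i=2,5,\dots,3e+2$.

This has two consequences. First, $z_0,\dots,z_e$ form a basis of the affine functions on $\Pi$, so they have no common zero. Second, if $Z=\lambda z(y)$ with $y\in T\cap\Pi$, then $y$ lies in the convex hulls of both disjoint families. This was excluded. Hence, for every choice of the $3e+2$ terms,

$$\bar w\notin\mathcal T. \tag{B3}$$

### The structure of $\mathcal T$

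The following theorem is used (Allamigeon et al., 2020). Over a real closed field with a non-trivial convex valuation, the coordinatewise valuation maps each semialgebraic subset of the positive orthant onto a *semilinear* set. This means a finite Boolean combination of inequalities $\nu\cdot w\ge c$, with $\nu$ an integer vector and $c$ in the value group.

Such an image is also closed. To see this, rescale so that a given point of the closure is 0. The infimum of $\max_j\max(Z_j,1/Z_j)$ over the semialgebraic set exists in $\mathbb K$. Its image under $\lg$ is at most every positive element of $\Gamma$, so the infimum is finite. Some $Z$ in the set therefore has $\lg Z=0$.

Thus $\mathcal T$ is a closed union of cells of a finite hyperplane arrangement. By shift invariance, all normals $\nu$ can be taken to have coordinate sum zero. The elementary facts about arrangements used below are first-order statements once the normals are fixed. They hold in $\Gamma$ because they hold in $\mathbb R$.

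Call $Q\subset\Gamma^{e+1}$ a *box* if it is defined by inequalities $w_i-w_j\le c_{ij}$, one for each ordered pair $i\neq j$.

**Lemma B.2:** *Let $Q$ be a box and $w^*\in\mathcal T\cap Q$. Let $\nu\ne0$ be an integer vector with sum zero and support $I$. Suppose that:*

*(i) $\nu\cdot w\ge\nu\cdot w^*$ on $\mathcal T\cap Q$;*

*(ii) the projection of $\mathcal T\cap Q$ to $\Gamma^I$ contains a neighborhood of $w^*_I$ in the hyperplane $\nu\cdot w=\nu\cdot w^*$.*

*Then $\nu$ has exactly one negative entry.*

**Proof:** Rescale the $z_j$ so that $w^*=0$. Suppose that $\nu_p,\nu_q<0$ with $p\ne q$, and choose a third index $o\in I$. Shrink $Q$ by imposing $w_i=w_o$ for all $i\in I\setminus\{p,q\}$. On $\mathcal T\cap Q$, condition (i) now reads

$$w_q-w_p\le\alpha\,(w_o-w_p),\qquad\alpha=1+\nu_p/\nu_q>1.$$

By (ii), equality is attained for every value of $w_o-w_p$ in an interval around 0.

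Choose $C_{ij}>0$ with $\lg C_{ij}=c_{ij}$, the constants of the new box. For each ordinary positive integer $k$, put

$$K_k=\{x\in D_\eta\cap\Pi:\ 0\le z_i(x)\le kC_{ij}z_j(x)\ \text{ for all } i\ne j\}.$$

The $z_j$ have no common zero, so all of them are positive on $K_k$. Points of $T\cap K_k$ map into $\mathcal T\cap Q$. Conversely, up to a shift, each point of $\mathcal T\cap Q$ comes from some $T\cap K_k$.

Apply Lemma A.1 over $\mathbb K$ to $K_k$, with $u=z_o/z_p$ and $v=z_q/z_p$, and write $V(s)=V(s,t)$. The interval above is uncountable. So for some $k$ there are infinitely many $s$, with distinct values of $\lg s$, for which $\lg V(s)=\alpha\lg s$.

Three of them, $s_1<s_2<s_3$, lie in one interval of concavity. Since $V(s_1)>0$,

$$V(s_2)\ge\frac{s_2-s_1}{s_3-s_1}\,V(s_3).$$

Applying $\lg$ gives $\alpha\lg s_2\ge\lg s_2-\lg s_3+\alpha\lg s_3$. This is impossible, because $\alpha>1$ and $\lg s_2<\lg s_3$. □

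**Lemma B.3:** *$\mathcal T$ is a finite union of sets, each closed under shifts and coordinatewise maxima.*

**Proof:** Let $\tau$ be a cell of $\mathcal T$ that is not in the closure of another cell of $\mathcal T$. The closures of such cells cover $\mathcal T$. It suffices to find a set $\hat\tau$ with the stated properties and with $\bar\tau\subset\hat\tau\subset\mathcal T$.

Let $\Lambda$ be the flat of the arrangement spanned by $\tau$. In a small box around a point of $\tau$, the sets $\mathcal T$ and $\Lambda$ coincide. The rational normals of $\Lambda$ form a vector space, which is spanned by its non-zero vectors of minimal support.

Let $\nu$ be such a vector, scaled to be integral, with support $I$. By minimality, the projection of $\Lambda$ to $\Gamma^I$ is the whole hyperplane with normal $\nu$. Lemma B.2 applies to both $\nu$ and $-\nu$, so $\nu$ has one negative and one positive entry. Hence $\Lambda$ is defined by equations $w_i-w_j=\text{constant}$, and it is closed under coordinatewise maxima. These equations group the coordinates into blocks. One representative from each block gives free coordinates on $\Lambda$.

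Call the cells that are open in $\Lambda$ *chambers*. An *exit wall* is a common facet of a chamber in $\mathcal T$ and a chamber not in $\mathcal T$. Near an interior point of an exit wall, $\mathcal T\cap\Lambda$ coincides with a closed half-space $\{\nu\cdot w\ge c\}$ of $\Lambda$. Take $\nu$ to be supported on the representatives.

Apply Lemma B.2 to the intersection of $\Lambda$ with a small box around that point. It shows that this *exit half-space* has the form

$$w_j\le c'+\sum_{i\ne j}\lambda_iw_i,\qquad\lambda_i\ge0,\quad\sum_{i\neq j}\lambda_i=1.$$

Such a half-space is closed under shifts and coordinatewise maxima.

Let $\hat\tau$ be the intersection of $\Lambda$ with all exit half-spaces that contain $\tau$. It contains $\bar\tau$, has the required closure properties, and is a union of closures of chambers.

Suppose that one of these chambers, $\tau'$, is not in $\mathcal T$. Join $\tau$ to $\tau'$ by a sequence of adjacent chambers that crosses no hyperplane twice. The first wall at which this sequence leaves $\mathcal T$ gives an exit half-space containing $\tau$ but not $\tau'$. This contradicts $\tau'\subset\hat\tau$. Since $\mathcal T$ is closed, $\hat\tau\subset\mathcal T$. □

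**Proof:** (Theorem 2.6) Infinitely many $w^i$ lie in one of the sets of Lemma B.3. Choose $3e+2$ of them, and form $\bar w$ as in (B2).

For each $j=1,\dots,e$, shift $w^{3j}$ so that it agrees with $\bar w$ in coordinates $j-1$ and $j$. Its slopes are smaller than those of $\bar w$ to the right of these coordinates, and larger to the left. It therefore lies below $\bar w$ in all other coordinates.

So $\bar w$ is the coordinatewise maximum of these $e$ shifted vectors. By Lemma B.3, $\bar w\in\mathcal T$, which contradicts (B3). □

## Appendix C Proof of Theorem 4.1

**Proof:** For membership in NP, guess $d+1$ deterministic policies and test whether the convex hull of their mean vectors meets $T_t$. This is a semialgebraic problem in a fixed number of variables.

Hardness is shown by reduction from the unweighted maximum cut problem (Garey et al., 1976). Let the graph have vertices $0,\dots,n-1$, a set $E$ of $M\ge1$ edges, and maximum cut size $\kappa$. A function of one real variable that encodes $\kappa$ is constructed first. It is then realized by a finite-horizon MDP, which is finally embedded near the point $x_0$ of Lemma 2.3.

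*Encoding.* Put $\lambda=1/(20M)$ and $\delta=\lambda^{2n}$. For real $y$, define

$$\tau_0=y,\qquad\tau_{k+1}=(|\tau_k|-1)/\lambda.$$

This is a variant of the folding representation of the square used by Yarotsky (2017). The identity $\tau_k^2=\lambda^2\tau_{k+1}^2+2|\tau_k|-1$ gives

$$\sum_{k<n}\lambda^{2k}(2|\tau_k|-1)=y^2-\delta\tau_n^2. \tag{C1}$$

Define

$$\Psi(y)=-\tau_n^2+\frac1M\sum_{\{i,j\}\in E}|\tau_i-\tau_j|.$$

Since $|\tau_k|=1+\lambda\tau_{k+1}$, backward induction gives $|\tau_k|\le2+|\tau_n|$. Each $\tau_k$ with $k<n$ is therefore within $\lambda(2+|\tau_n|)$ of $+1$ or $-1$. These signs define a cut, so

$$\Psi(y)\le2\kappa/M+4\lambda+2\lambda|\tau_n|-\tau_n^2\le2\kappa/M+5\lambda.$$

Conversely, set $\tau_n=0$ and $\tau_k=\pm(1+\lambda\tau_{k+1})$, with the signs of a maximum cut. This gives $\Psi(\tau_0)\ge2\kappa/M-4\lambda$. Hence

$$\Big|\max_y\Psi(y)-\frac{2\kappa}M\Big|\le\frac1{4M}. \tag{C2}$$

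*A finite-horizon MDP.* Each action will carry a pair $(u,v)$, which is worth $2yu-v$ for a given $y$. For $b\in[-\delta,\delta]^n$, put

$$B_k=\sum_{l<k}\big[\lambda^{2l}(2|\tau_l|-1)+b_l\tau_l\big].$$

A block of states $(k,\pm)$, $0\le k\le n$, is built so that their optimal values are $B_k\pm3\lambda^{2k}\tau_k$ for every $y$.

State $(0,\pm)$ pays $(\pm3/2,0)$ and terminates. State $(k+1,\pm)$ pays $(0,\lambda^{2k}(1\pm3\lambda))$ and has two actions, $a\in\{-1,1\}$. Action $a$ leads to $(k,+)$ with probability $(1+\beta)/2$ and to $(k,-)$ otherwise, where

$$\beta=\frac{b_k+a\lambda^{2k}(2\pm3\lambda)}{3\lambda^{2k}}\in[-1,1].$$

By induction, the optimal value of $(k+1,\pm)$ is

$$B_k+b_k\tau_k+\lambda^{2k}(2\pm3\lambda)|\tau_k|-\lambda^{2k}(1\pm3\lambda)=B_{k+1}\pm3\lambda^{2k+2}\tau_{k+1},$$

as required.

From the initial state, the process moves to a uniformly random edge $\{i,j\}$. The controller then selects one of two blocks, with $b_i=-b_j=\pm\delta$ and all other entries zero. It enters that block at $(n,+)$ or $(n,-)$ with equal probabilities. These first two steps pay $(0,0)$.

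Every play has $\ell=n+3$ steps. By (C1), the optimal value of the initial state is $y^2+\delta\Psi(y)$.

Let $(U_\mu,W_\mu)$ be the expected total of the pairs under a policy $\mu$. Both entries are at most 2 in absolute value. Since $U^2=\max_y(2yU-y^2)$,

$$\max_\mu(U_\mu^2-W_\mu)=\delta\max_y\Psi(y). \tag{C3}$$

*Embedding.* Restart the process after each play. Give an action with pair $(u,v)$ the expected reward vector $x_0+\ell(\eta u\xi+\eta^2v\zeta)$. Here $\eta=c\delta/(M\ell)$, for a small rational constant $c$ that depends only on $(\mathcal R,F)$.

These vectors lie inside the simplex of Lemma 2.3. To realize them, replace each state by $d+1$ identical copies, and pay $r_j$ on entering a copy numbered $j$. The copy is chosen according to the barycentric coordinates of the desired vector. This does not change the set of achievable pairs $(U_\mu,W_\mu)$.

The long-run mean is $x_0+\eta U_\mu\xi+\eta^2W_\mu\zeta$. By Lemma 2.3 and Taylor's theorem,

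$$F(m_\mu)=F(x_0)+\eta^2(U_\mu^2-W_\mu)+O(\eta^3). \tag{C4}$$

Two modifications preserve (C4). First, replace the algebraic constants by rational approximations with error at most $\eta^3$. Second, mix each transition with a jump to a uniformly random state, with probability $\omega=\eta^3/\ell$. A cycle between visits to the initial state is disturbed with probability at most $\ell\omega$, and a disturbed cycle has expected length $O(\ell)$. Every mean vector thus changes by $O(\ell\omega)=O(\eta^3)$. All transition probabilities are now positive rational numbers of polynomial bit size.

For sufficiently small $c$, relations (C2)–(C4) give

$$\Big|\phi_*-F(x_0)-\frac{2\kappa\,\eta^2\delta}{M}\Big|\le\frac{\eta^2\delta}{2M}.$$

Given an integer $k$, compute a rational $t$ within $\eta^2\delta/(4M)$ of $F(x_0)+(2k-1)\eta^2\delta/M$. Then $\phi_*\ge t$ if and only if $\kappa\ge k$. □
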